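# Zero-Sum Games with Hard Constraints: How Far Apart Are the Two Worlds?

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies a fixed Lipschitz convex-concave zero-sum game played for $T$ rounds on a bounded set. A convex Lipschitz constraint is revealed after each round, and the constraints have a common feasible point. Regret is the cumulative duality gap of the decisions played, and violation is counted without cancellation. With one player, both are known to be $\tilde O(\sqrt T)$ whether the constraints are fixed or adversarial. We show that a second player separates these two worlds, and we determine the dimension-free minimax rate of the larger of regret and violation.

For a known game, the rate is $O(1)$ under fixed constraints and $\Theta(T/\log T)$ under adversarial constraints. The lower bound holds for a bilinear game in dimension $O(\log^3T)$, even if the players randomize and coordinate.

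We then consider $\mu$-strongly convex private costs with an $L$-smooth coupling, under adversarial constraints. If deviations must satisfy all $T$ constraints, the rate is $\Theta(\sqrt T)$, with a constant that is necessarily at least exponential in $L/\mu$. If deviations need only satisfy the constraints revealed so far, the rate is $\Theta(T^p)$, where

$$p=\frac{\pi}{2\pi-2\arctan(L/\mu)}.$$

Projected gradient play attains these last two rates, with different step sizes. The main tool is a sharp bound on how much an equilibrium can move as its feasible set shrinks.

## 1 Introduction

In constrained online convex optimization (COCO), a learner commits to a decision before seeing the loss and the constraint of the round [12, 7]. Safety requirements call for *hard* constraints, under which slack in one round does not excuse a violation in another. Guo, Liu, Wei and Ying [7] gave a single algorithm, RECOO, for two kinds of hard constraints:

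- **Fixed constraints:** $g_t=g$ in every round, where $g$ is initially unknown.
- **Adversarial constraints:** $g_t$ is arbitrary, provided that some decision satisfies all the constraints.

RECOO has $O(\sqrt T)$ regret, with $O(1)$ violation in the first world and $O(T^{3/4})$ in the second. The latter bound was later reduced to $O(\sqrt T\log T)$ [15]. For a single learner, adversarial constraints thus cost little more than adversarial losses.

Constrained systems often have more than one decision maker. A scheduler may face a strategic source of load, or a defender may face an attacker, while the admissible actions of both sides narrow over time. The goal is then an equilibrium. The reasoning behind hard constraints applies to this goal too: the decisions actually played should be nearly feasible and nearly in equilibrium.

Known results do not provide this. If both players run a COCO algorithm, the *average* of their past decisions has a small duality gap. But the violation guarantee covers the decisions and says nothing about their average, while the gap guarantee covers the average and says nothing about the decisions. We ask how well a single sequence can do on both counts.

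### 1.1 Main contributions

Throughout, the payoff does not change over time and Assumptions 1–3 hold (bounded domain, convexity, Lipschitz continuity and common feasibility). Rates are worst-case over the dimension.

**Algorithms:** We use two algorithms, neither of which is told the type of constraints. FREEZE knows the payoff and chooses the decisions of both players. Projected gradient play (PGP) needs only payoff gradients at the points played. Both retain all past constraints.

**Regret and violation bounds:** Under the *static baseline*, deviations must satisfy all $T$ constraints. Under the *dynamic baseline*, they must satisfy those revealed so far.

- For convex-concave games and fixed constraints, FREEZE has nonpositive regret and $O(1)$ violation.
- For convex-concave games and adversarial constraints, FREEZE has $O(T/\log T)$ regret under both baselines, with $O(T^{1/2+\varepsilon})$ violation for any fixed $\varepsilon>0$. No algorithm makes both quantities $o(T/\log T)$, even for a bilinear game.
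- For strongly convex private costs with a smooth coupling (Assumption 4), PGP has $O(\log T)$ static regret and $O(\sqrt T)$ violation.
- For the same games, PGP with another step size has $O(T^p)$ dynamic regret and violation, and this is optimal. The exponent is $1/2$ without coupling, equals $2/3$ when $L=\mu$, and tends to $1$ as $L/\mu$ grows.

| Reference | Problem | Regret, Violation | Dynamic Regret, Violation |
|---|---|---|---|
| [7] | One player, convex | $O(\sqrt T),\ O(T^{3/4})$ | – |
| [15] | One player, convex | $O(\sqrt T),\ O(\sqrt T\log T)$ | – |
| Theorem 1 | Convex-concave game | $O(T/\log T),\ O(T^{1/2+\varepsilon})$ | $O(T/\log T),\ O(T^{1/2+\varepsilon})$ |
| Theorem 4 | Bilinear game | one is $\Omega(T/\log T)$ | one is $\Omega(T/\log T)$ |
| [7] | One player, strongly convex | $O(\log T),\ O(\sqrt{T\log T})$ | – |
| Theorems 2, 3 | Game under Assumption 4 | $O(\log T),\ O(\sqrt T)$ | $O(T^p),\ O(T^p)$ |
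| Remark 2, Theorem 5 | Quadratic game | violation is $\Omega(\sqrt T)$ | one is $\Omega(T^p)$ |

Table 1: Bounds for adversarial constraints. The one-player results also allow time-varying losses. The dynamic bounds of [7] use a different, path-length baseline and are omitted.

**Analysis:** With one player, the optimal value rises whenever the feasible set shrinks, and this rise limits how much the adversary can do. The value of a game rises when one player is restricted and falls when the other is, so it gives no such limit. For general games we use Hilbert's inequality instead. Under Assumption 4 we compare each equilibrium with *all* later ones, weighting the comparisons by a fractional difference operator. The angle $\arctan(L/\mu)$ determines which fractional orders are admissible, and this produces the exponent $p$.

### 1.2 Related work

**COCO with hard constraints:** Following [7, 15], projection onto the intersection of all past constraints was studied in [16], and violation below $\sqrt T$ was obtained in the plane in [2]. Minimizing a fixed objective over shrinking sets is studied in [9, 14]. FREEZE adapts the level-set projection method of [9]. These works concern one player.

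**Learning in games:** On a fixed feasible set, the duality gap of the last iterate decays polynomially in smooth games [3]. Last-iterate convergence under bandit feedback is studied in [6], and the cumulative duality gap in time-varying games in [18, 17]. We know of no earlier minimax rates for this gap under adversarial constraints. Assos et al. [1] bound the length of double-oracle methods by threshold dimensions, which is close in spirit to our count of epochs.

**Tools from other areas:** Lemma 1 is a classical estimate for James's separated sequences [8], related to triangular truncation [10]. Theorem 4 uses the square-root factorization of the prefix-sum matrix, as in [5]. The closest precedent for Lemma 2 is due to Feischl [4], who bounds the squared increments of $n$ nested Galerkin solutions of a linear problem by $O(n^{1-\delta})$ for some $\delta>0$. Lemma 2 treats nonlinear problems on convex sets, under Assumption 4, and finds the exact exponent. Its weights are the Grünwald–Letnikov coefficients [11].

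## 2 Zero-sum games with hard constraints

One player chooses $x\in\mathcal X$ to minimize $f(x,y)$, and the other chooses $y\in\mathcal Y$ to maximize it. Let $\mathcal Z=\mathcal X\times\mathcal Y$. In round $t$ they play $z_t=(x_t,y_t)\in\mathcal Z$ and then observe a constraint function $g_t:\mathcal Z\to\mathbb R$. A constraint is *separate* if $g_t(z)=\max\{g_t^1(x),g_t^2(y)\}$. Our upper bounds allow shared constraints, and our lower bounds use only separate ones. Norms are Euclidean and logarithms are natural. Write

$$K_0=\mathcal Z,\qquad K_t=\{z\in K_{t-1}:g_t(z)\le0\}.$$

**Offline game.** For $z=(x,y)$, $u=(x',y')$ and a nonempty compact convex set $K\subseteq\mathcal Z$, define

$$\Gamma(z,u)=f(x,y')-f(x',y),\qquad \operatorname{gap}_K(z)=\max_{u\in K}\Gamma(z,u).$$

An *equilibrium on $K$* is a point $w\in K$ with $\operatorname{gap}_K(w)\le0$. It is a saddle point when $K$ is a product, and a normalized equilibrium [13] in general. For continuous convex-concave $f$, one exists by the minimax theorem, because $\Gamma(z,u)=-\Gamma(u,z)$.

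**Regret and cumulative hard constraint violation.**

$$\mathcal R(T):=\sum_{t=1}^T\operatorname{gap}_{K_T}(z_t),\qquad \mathcal V(T):=\sum_{t=1}^Tg_t^+(z_t).\tag{1}$$

When $\mathcal Y$ is a single point, these are the metrics of [7] for a fixed loss. The *minimax rate* is the best guarantee on $\max\{\mathbb E\mathcal R(T),\mathbb E\mathcal V(T)\}$ that holds in all dimensions, with the other problem parameters treated as constants.

## 3 FREEZE and PGP: two algorithms for games with hard constraints

> **FREEZE — Projection within a frozen level set**
>
> **Initialization:** a tolerance $\delta>0$ and an equilibrium $z_1$ on $\mathcal Z$.
>
> For $t=1,\dots,T$, play $z_t$, observe $g_t$, and do one of the following.
>
> - **New epoch:** if $t=1$ or $N\cap K_t=\emptyset$, let $z_{t+1}$ be an equilibrium on $K_t$ and set $N=\{z\in\mathcal Z:\operatorname{gap}_{K_t}(z)\le\delta\}$.
> - **Projection:** otherwise keep $N$ and set $z_{t+1}=\Pi_{N\cap K_t}(z_t)$.

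> **PGP — Projected gradient play**
>
> **Initialization:** $z_1\in\mathcal Z$ and step sizes $\eta_t$.
>
> For $t=1,\dots,T$:
>
> - **Observe:** play $z_t$, then receive $g_t$ and $v_t=(\nabla_xf(z_t),-\nabla_yf(z_t))$.
> - **Update:** $z_{t+1}=\Pi_{K_t}(z_t-\eta_tv_t)$.

As constraints arrive, the feasible set shrinks while the set of points with a small gap grows. FREEZE holds the growing set fixed for as long as it can, so that within an epoch it projects onto nested sets. PGP is the RECOO update with an infinite penalty on every constraint seen so far. Under separate constraints, each player can carry out its half of PGP alone.

**Assumption 1** *The set $\mathcal Z$ is compact and convex, with diameter $D$.*

**Assumption 2** *The payoff $f$ is convex-concave, and $\Gamma(\cdot,u)$ is $F$-Lipschitz for every $u$. The feedback $v_t$ is a subgradient of $\Gamma(\cdot,z_t)$ at $z_t$, with $\|v_t\|\le F$.*

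**Assumption 3** *Each $g_t$ is convex and $G$-Lipschitz, and $K_T\ne\emptyset$.*

**Theorem 1** *Let $T\ge2$, $\varepsilon>0$ and $\delta=9FD/(\varepsilon\log T)$. Under Assumptions 1–3, FREEZE satisfies*

$$\mathcal R(T)\le0,\qquad\mathcal V(T)\le GD\qquad\text{(fixed constraints)},$$

$$\mathcal R(T)\le\frac{9FD\,T}{\varepsilon\log T},\qquad\mathcal V(T)\le\sqrt2\,GD\,T^{1/2+\varepsilon}\qquad\text{(adversarial constraints)}.$$

**Remark 1** *By Theorem 4, the order $T/\log T$ cannot be improved by any algorithm whose violation is $o(T/\log T)$.*

Polynomial rates return when each player has a strongly convex private cost.

**Assumption 4** *The payoff is $f(x,y)=\phi_1(x)+h(x,y)-\phi_2(y)$. The functions $\phi_1,\phi_2$ are $\mu$-strongly convex with $\mu>0$. The coupling $h$ is convex-concave and differentiable, and $M=(\nabla_xh,-\nabla_yh)$ is $L$-Lipschitz.*

Under this assumption we write

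$$\kappa=\frac L\mu,\qquad\theta=\arctan\kappa,\qquad\alpha=1-\frac{2\theta}\pi,\qquad p=\frac1{1+\alpha}=\frac{\pi}{2\pi-2\theta}.$$

We also set $A=1+2\kappa+2\kappa^2$ and $B=70A^2/\alpha$. Note that $1/\alpha\le2\max\{1,\kappa\}$. The letter $C$ denotes an absolute constant times $(1+\kappa)^9$.

**Theorem 2** *Let $m=\lceil(832A^4B)^{1/\alpha}\rceil$. Divide time into stages $k=0,1,\dots$ of length $m2^k$, and use $\eta_t=2/(\mu2^k)$ in stage $k$. Under Assumptions 1–4, PGP satisfies*

$$\mathcal R(T)\le Cm\frac{F^2}\mu(1+\log T)\quad\text{(fixed or adversarial constraints)},$$

$$\mathcal V(T)\le GD\quad\text{(fixed constraints)},\qquad\mathcal V(T)\le C\frac{GF}\mu\sqrt{mT}\quad\text{(adversarial constraints)}.$$

**Remark 2** *Violation of order $\sqrt T$ is unavoidable even with one player (cf. [15]). On the unit ball of $\mathbb R^T$, take $g_t(x)=T^{-1/2}-\epsilon_t\langle e_t,x\rangle$, where the $e_t$ are coordinate vectors and the $\epsilon_t$ are independent uniform signs. The point $\epsilon/\sqrt T$ is feasible, and $\mathbb E\mathcal V(T)\ge\sqrt T$.*

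**Extension to a dynamic baseline**

The static baseline disregards a profitable deviation if some later constraint rules it out. To measure the players' incentives at the time of play, define

$$\mathcal R^{\rm dynamic}(T):=\sum_{t=1}^T\operatorname{gap}_{K_t}(z_t)\ \ge\ \mathcal R(T).\tag{2}$$

The proof of Theorem 1 bounds this larger quantity. Under Assumption 4, the two baselines have different rates whenever $L>0$.

**Theorem 3** *Let $\tau=\lceil T^{1-p}\rceil$ and $\eta_t=2/(\mu\tau)$. Under Assumptions 1–4, PGP satisfies*

$$\mathcal R^{\rm dynamic}(T)\le C\frac{F^2}\mu T^p,\qquad\mathcal V(T)\le C\frac{GF}\mu T^p\qquad\text{(fixed or adversarial constraints)}.$$

It follows that gradient feedback nearly attains the rate of Theorem 1 in smooth games.

**Corollary 1** *Suppose Assumptions 1–3 hold and $f$ has an $L$-Lipschitz gradient, with $L>0$. Let $\mu=44L\log\log T/\log T$, and run the algorithm of Theorem 3 on $f+\frac\mu2\|x-x_1\|^2-\frac\mu2\|y-y_1\|^2$. For large $T$, the original game has $\mathcal R^{\rm dynamic}(T)=O(T\log\log T/\log T)$ and $\mathcal V(T)=O(T/\log T)$.*

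We now prove Theorem 1 and state the key lemma behind Theorems 2 and 3. The remaining upper-bound proofs are in Appendices A–D.

### 3.1 Proof of Theorem 1

**Lemma 1** *Let $w_1,\dots,w_n$ lie in a set of diameter $D$. Suppose that for every $j<n$, the convex hulls of $\{w_1,\dots,w_j\}$ and $\{w_{j+1},\dots,w_n\}$ are at distance at least $r>0$. Then $r\log n\le18D$.*

**Proof** Assume $n\ge2$ and translate so that $w_1=0$. By separation, there are unit vectors $e_j$ and numbers $b_j\in[0,D]$ such that $\langle e_j,w_k\rangle-b_j$ has the sign of $k-j-\frac12$ and magnitude at least $r/2$. This quantity is the inner product of $(e_j,-b_j/D)$ and $(w_k,D)$, whose norms are at most $\sqrt2$ and $\sqrt2D$.

The numbers $1/(l-\frac12)$, $l\in\mathbb Z$, are the Fourier coefficients of $\mathrm i\pi e^{\mathrm i\omega/2}$ on $(0,2\pi)$. Convolution with them therefore has norm $\pi$ on $\ell^2$, which is Hilbert's inequality. For each $j<n$ we also have $\sum_{k=1}^n|k-j-\frac12|^{-1}\ge\log n$. Hence

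$$\frac r2(n-1)\log n\le\sum_{j=1}^{n-1}\sum_{k=1}^n\frac{\langle e_j,w_k\rangle-b_j}{k-j-\frac12}\le2\pi D\sqrt{n(n-1)}.$$

This gives $r\log n\le4\sqrt2\pi D\le18D$. ∎

**Fixed constraints:** The point $z_1$ has nonpositive gap and violation at most $GD$. From round 2 onward, FREEZE stays at an equilibrium on $K_1=K_T$.

**Adversarial constraints, regret bound:** For $t\ge2$, the point $z_t$ lies in the current set $N$, which was defined from some $K_s\supseteq K_t$. Thus $\operatorname{gap}_{K_t}(z_t)\le\delta$, and $\mathcal R^{\rm dynamic}(T)\le\delta T$.

**Adversarial constraints, violation bound:** Suppose $n$ epochs are started, with sets $K^{(1)}\supseteq\dots\supseteq K^{(n)}$ and equilibria $w_1,\dots,w_n$. Fix $j<n$. The function $\operatorname{gap}_{K^{(j)}}$ is convex and $F$-Lipschitz. It is nonpositive at $w_1,\dots,w_j$, and so on their convex hull. Because epoch $j$ ended, it exceeds $\delta$ on $K^{(j+1)}$, which contains the convex hull of $w_{j+1},\dots,w_n$. Lemma 1 with $r=\delta/F$ gives

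$$n\le e^{18FD/\delta}=T^{2\varepsilon}.$$

The last point $u$ of an epoch belongs to every set onto which that epoch projects. Each projection therefore satisfies $\|z_{t+1}-z_t\|^2\le\|z_t-u\|^2-\|z_{t+1}-u\|^2$. Summing, and adding the $n$ jumps that start the epochs, we get $\sum_t\|z_{t+1}-z_t\|^2\le2nD^2$.

As in [7], movement controls violation. Since $g_t(z_{t+1})\le0$, every set $I$ of rounds satisfies

$$\sum_{t\in I}g_t^+(z_t)\le G\Big(|I|\sum_{t\in I}\|z_{t+1}-z_t\|^2\Big)^{1/2}.\tag{3}$$

Thus $\mathcal V(T)\le GD\sqrt{2nT}$, as required. ∎

Inequality (3) holds for PGP as well, for the same reason.

### 3.2 The key lemma for Theorems 2 and 3

Under Assumption 4, put $\phi(z)=\phi_1(x)+\phi_2(y)$ and

$$\sigma(w,z)=\phi(z)-\phi(w)+\langle M(w),z-w\rangle.$$

If $w$ is the equilibrium on $K$, then $\sigma(w,z)\ge\frac\mu2\|z-w\|^2$ for all $z\in K$ (Lemma 3). With one player and no coupling, $\sigma(w,z)$ is the suboptimality of $z$.

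**Lemma 2 (Equilibrium Variation)** *Under Assumptions 1, 2 and 4, let $w_0,\dots,w_n$ be the equilibria on a decreasing sequence of nonempty compact convex subsets of $\mathcal Z$. Then*

$$\sum_{j=1}^n\sigma(w_{j-1},w_j)\le B\,n^{1-\alpha}\,\sigma(w_0,w_n).$$

The exponent $1-\alpha=2\theta/\pi$ cannot be lowered (Appendix E).

## 4 Lower bounds

In this section an algorithm may know $f$ and $T$, randomize, and control both players. The sets $\mathcal X$ and $\mathcal Y$ are unit balls. The constraint sequence is fixed before play and consists of one halfspace per player per round.

**Theorem 4** *There is an absolute constant $c_0$ such that the following holds for $d\ge c_0(1+\log T)^3$. Let $f(x,y)=\langle x,y\rangle$ with $x,y\in\mathbb R^d$. For every algorithm, there are constraints satisfying Assumption 3 with $G=1$ for which*

$$\mathbb E\big[\mathcal R(T)+2\mathcal V(T)\big]\ge\frac{T}{16(1+\log T)}.$$

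**Theorem 5** *For all $\mu,L>0$ there is $c>0$ such that the following holds for every $T$. There is a quadratic game of total dimension at most $5T$ that satisfies Assumptions 2 and 4 with $F=\sqrt2(\mu+L)$. For every algorithm in this game, there are constraints satisfying Assumption 3 with $G=1+\mu+L$ for which*

$$\mathbb E\big[\mathcal R^{\rm dynamic}(T)+2\mathcal V(T)\big]\ge c\,T^p.$$

**Remark 3** *In the game of Theorem 4, each player can use [15] to obtain $\tilde O(\sqrt T)$ individual regret and violation. Average accuracy $\epsilon$ therefore takes $\tilde O(\epsilon^{-2})$ rounds for individual regret, but $e^{\Theta(1/\epsilon)}$ rounds for equilibrium play.*

**Remark 4** *The constant in Theorem 2 must be at least exponential in $\kappa$. Add $\frac\mu2\|x\|^2-\frac\mu2\|y\|^2$ to the game of Theorem 4, with $1/\mu=\kappa=32(1+\log T)$. This lowers $\Gamma$ by at most $\mu$. Hence $\mathbb E[\mathcal R+2\mathcal V]\ge T/\kappa$ at the horizon $T=e^{\kappa/32-1}$.*

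Theorem 5 is proved in Appendix E.

### 4.1 Proof of Theorem 4

We build a deviation $(X_t,Y_t)$ for each round, and every one of them satisfies all $T$ constraints. The constraints of round $t$ cancel the part of that deviation which the players can predict.

**Construction:** Let $r_k=4^{-k}\binom{2k}k$. These are the coefficients of $(1-\zeta)^{-1/2}$, so

$$\sum_{k=0}^lr_kr_{l-k}=1\qquad(l\ge0).\tag{4}$$

Since $r_k/r_{k-1}=1-\frac1{2k}$, induction gives $r_k^2\le1/(k+1)$.

Set $\beta=1/(4(1+\log T))$. Let $a_k,b_k,c_k$, for $1\le k\le T$, be independent $\mathcal N(0,I_d/d)$ vectors. With all sums restricted to $1\le k\le T$, define

$$\bar X_t=\sqrt\beta\sum_{k\le t}r_{t-k}(a_k-c_k),\qquad X_t=\bar X_t+\sqrt\beta\sum_{k\ge t}r_{k-t}\,b_k,$$

$$\bar Y_t=\sqrt\beta\sum_{k>t}r_{k-t-1}\,a_k+\sqrt\beta\sum_{k\le t}r_{t-k}\,b_k,\qquad Y_t=\bar Y_t+\sqrt\beta\sum_{k>t}r_{k-t-1}\,c_k.$$

The constraints of round $t$ are

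$$g_t^1(x)=\frac{3\beta}4-\langle x,\bar Y_t\rangle,\qquad g_t^2(y)=\langle\bar X_t,y\rangle-\frac\beta4.$$

**Feasibility:** By (4), for all $s$ and $t$,

$$\mathbb E\langle X_s,\bar Y_t\rangle=\beta(\mathbf 1_{t<s}+\mathbf 1_{s\le t})=\beta,\qquad\mathbb E\langle\bar X_t,Y_s\rangle=\beta(\mathbf 1_{s<t}-\mathbf 1_{s<t})=0.$$

Each of the $4T$ vectors is the image, under one Gaussian matrix, of a coefficient vector with squared norm at most $3\beta(1+\log T)=3/4$. Let $\mathcal E$ be the event that all their pairwise inner products, including their squared norms, are within $\beta/4$ of their means.

We use the standard bound $\Pr(|\chi_d^2/d-1|>\epsilon)\le2e^{-d\epsilon^2/8}$ for $0<\epsilon<1$. Polarization and a union bound give

$$\Pr(\mathcal E^c)\le64T^2e^{-d\beta^2/128}\le(\beta/8)^2$$

once $c_0$ is large enough. On $\mathcal E$, all $4T$ vectors lie in the unit ball, so the constraints are 1-Lipschitz. Moreover $(X_s,Y_s)\in K_T$ for every $s$.

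**Regret plus violation:** If the algorithm meets a history that no valid instance produces, let it play $0$. On $\mathcal E$, the deviation $(X_t,Y_t)$ gives

$$\operatorname{gap}_{K_T}(z_t)+2g_t(z_t)\ge\langle x_t,Y_t\rangle-\langle X_t,y_t\rangle+g_t^1(x_t)+g_t^2(y_t)=\frac\beta2+N_t,$$

where

$$N_t=\langle x_t,Y_t-\bar Y_t\rangle-\langle X_t-\bar X_t,y_t\rangle.$$

The constraints before round $t$ depend only on $a_1,\dots,a_T$ and on $b_k,c_k$ with $k<t$. The differences $X_t-\bar X_t$ and $Y_t-\bar Y_t$ involve only $b_k,c_k$ with $k\ge t$, so they are independent of $z_t$. Hence $\mathbb EN_t=0$ and $\mathbb EN_t^2\le1$. By Cauchy–Schwarz,

$$\mathbb E[N_t\mid\mathcal E]=-\frac{\mathbb E[N_t\mathbf 1_{\mathcal E^c}]}{\Pr(\mathcal E)}\ge-\frac{\sqrt{\Pr(\mathcal E^c)}}{\Pr(\mathcal E)}\ge-\frac\beta4.$$

Summing over $t$ yields $\mathbb E[\mathcal R(T)+2\mathcal V(T)\mid\mathcal E]\ge\beta T/4$. Some realization of the constraints in $\mathcal E$ attains at least this value. ∎

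## 5 Conclusions

For a single learner, fixed and adversarial hard constraints both permit $\tilde O(\sqrt T)$ regret and violation. In a known convex-concave game, the dimension-free rates of the two worlds are $O(1)$ and $\Theta(T/\log T)$. Strongly convex private costs with a smooth coupling restore polynomial rates, and under the dynamic baseline the exponent is determined by the angle $\arctan(L/\mu)$. We have not determined the rates in a fixed small dimension, or whether the factor $\log\log T$ in Corollary 1 can be removed for players who act separately.

## References

[1] A. Assos, I. Attias, Y. Dagan, C. Daskalakis, and M. Fishelson. Online learning and solving infinite games with an ERM oracle. In *COLT*, 2023.

[2] H. Balasundaram, K. K. Mahendran, and R. Vaze. Breaking the $O(\sqrt T)$ cumulative constraint violation barrier while achieving $O(\sqrt T)$ static regret in constrained online convex optimization. *arXiv:2603.20671*, 2026.

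[3] Y. Cai, A. Oikonomou, and W. Zheng. Finite-time last-iterate convergence for learning in multi-player games. In *NeurIPS*, 2022.

[4] M. Feischl. Inf-sup stability implies quasi-orthogonality. *Mathematics of Computation*, 91, 2022.

[5] H. Fichtenberger, M. Henzinger, and J. Upadhyay. Constant matters: Fine-grained error bound on differentially private continual observation. In *ICML*, 2023.

[6] C. Fiegel, P. Ménard, T. Kozuno, M. Valko, and V. Perchet. The harder path: Last iterate convergence for uncoupled learning in zero-sum games with bandit feedback. *arXiv:2604.16087*, 2026.

[7] H. Guo, X. Liu, H. Wei, and L. Ying. Online convex optimization with hard constraints: Towards the best of two worlds and beyond. In *NeurIPS*, 2022.

[8] R. C. James. Some self-dual properties of normed linear spaces. In *Symposium on Infinite-Dimensional Topology*, Annals of Mathematics Studies 69, 1972.

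[9] K. Krishna et al. Convex optimization with nested evolving feasible sets. *arXiv preprint*, 2026.

[10] S. Kwapień and A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Mathematica*, 34, 1970.

[11] C. Lubich. Discretized fractional calculus. *SIAM Journal on Mathematical Analysis*, 17, 1986.

[12] M. Mahdavi, R. Jin, and T. Yang. Trading regret for efficiency: Online convex optimization with long term constraints. *Journal of Machine Learning Research*, 13, 2012.

[13] J. B. Rosen. Existence and uniqueness of equilibrium points for concave $n$-person games. *Econometrica*, 33, 1965.

[14] D. Sarkar and A. Chakrabartty. Nested convex-body chasing for online optimization with evolving feasible sets. *arXiv:2608.29074*, 2026.

[15] A. Sinha and R. Vaze. Optimal algorithms for online convex optimization with adversarial constraints. In *NeurIPS*, 2024.

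[16] R. Vaze and A. Sinha. $O(\sqrt T)$ static regret and instance dependent constraint violation for constrained online convex optimization. *arXiv preprint*, 2025.

[17] A. Vyas and B. Bullins. Online min-max optimization: From individual regrets to cumulative saddle points. *arXiv:2602.10565*, 2026.

[18] M. Zhang, P. Zhao, H. Luo, and Z.-H. Zhou. No-regret learning in time-varying zero-sum games. In *ICML*, 2022.

## A Auxiliary lemmas

This appendix uses Assumptions 1–4. The operator $M$ is monotone because $h$ is convex-concave. The function $\Gamma(\cdot,u)$ is $\mu$-strongly convex and $F$-Lipschitz. Evaluating it at the endpoints and midpoint of a diameter gives $\mu D^2/8\le FD/2$, so $D\le4F/\mu$.

Linearizing $h$ at $u$ gives

$$\sigma(u,z)\le\Gamma(z,u)\le FD\le4F^2/\mu.\tag{5}$$

The definition of $\sigma$ gives, for all $w,z,u$,

$$\sigma(z,u)=\sigma(w,u)-\sigma(w,z)+\langle M(z)-M(w),u-z\rangle.\tag{6}$$

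**Lemma 3** *Let $w$ be an equilibrium on $K$, and let $z,u\in K$. Then $\sigma(w,z)\ge\frac\mu2\|z-w\|^2$, and*

$$\tfrac12\sigma(w,u)-A\sigma(w,z)\le\sigma(z,u)\le A\sigma(w,u)-\tfrac12\sigma(w,z),\tag{7}$$

$$\Gamma(z,u)\le A\sigma(w,z)-\tfrac12\sigma(w,u).\tag{8}$$

*If $w'$ is an equilibrium on $K'\subseteq K$ and $u\in K'$, then*

$$\sigma(w',u)\le A\sigma(w,u),\qquad\sigma(w,w')\le2A\sigma(w,u).\tag{9}$$

**Proof** The point $w$ minimizes $\Gamma(\cdot,w)$ over $K$. This function is $\phi$ plus a differentiable convex function whose gradient at $w$ is $M(w)$. Hence $w$ also minimizes $\sigma(w,\cdot)$ over $K$, and strong convexity gives the first claim.

Put $a=\sigma(w,z)$ and $b=\sigma(w,u)$. By monotonicity, Lipschitz continuity and the first claim,

$$0\le\langle M(z)-M(w),z-w\rangle\le2\kappa a,\qquad|\langle M(z)-M(w),u-w\rangle|\le2\kappa\sqrt{ab}.$$

Substituting in (6) gives

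$$b-a-2\kappa a-2\kappa\sqrt{ab}\le\sigma(z,u)\le b-a+2\kappa\sqrt{ab}.$$

The term $2\kappa\sqrt{ab}$ is at most $\frac b2+2\kappa^2a$ and at most $\frac a2+2\kappa^2b$, which proves (7). By (5), $\Gamma(z,u)=-\Gamma(u,z)\le-\sigma(z,u)$, which proves (8). For (9), take $z=w'$ in the upper bound of (7), and use that $\sigma(w',u)$ and $\sigma(w,w')$ are nonnegative. ∎

The next lemma is the counterpart of the self-bounding property in [7].

**Lemma 4** *For every $u\in K_t$, PGP satisfies*

$$2\eta_t\Gamma(z_t,u)+\tfrac12\|z_{t+1}-z_t\|^2\le(1-\eta_t\mu)\|z_t-u\|^2-\|z_{t+1}-u\|^2+2\eta_t^2F^2.$$

**Proof** Strong convexity gives $\Gamma(z_t,u)\le\langle v_t,z_t-u\rangle-\frac\mu2\|z_t-u\|^2$. Optimality of the projection gives

$$2\eta_t\langle v_t,z_{t+1}-u\rangle\le\|z_t-u\|^2-\|z_{t+1}-u\|^2-\|z_{t+1}-z_t\|^2.$$

Combine these with $2\eta_t\langle v_t,z_t-z_{t+1}\rangle\le\frac12\|z_{t+1}-z_t\|^2+2\eta_t^2F^2$. ∎

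Now divide time into windows $(t_{j-1},t_j]$, $1\le j\le n$, with $t_0=0$ and lengths $\tau_j$ satisfying $\tau_{j+1}\le2\tau_j$. If $t_n>T$, continue the play with $g_t\equiv0$. Let $w_j$ be the equilibrium on $K_{t_j}$, and define

$$\sigma_j=\sigma(w_{j-1},w_j),\qquad s_t=\sigma(w_{j-1},z_t)\quad\text{for $t$ in window $j$}.$$

Both are nonnegative, because $w_j$ and $z_t$ lie in $K_{t_{j-1}}$.

**Lemma 5** *If $\eta_t=2/(\mu\tau_j)$ in window $j$, then*

$$\sum_{t\le t_n}s_t\le104\Big(A\sum_j\tau_j\sigma_j+(\tau_1+n)\frac{F^2}\mu\Big),\tag{10}$$

$$\sum_{t\le t_n}\|z_{t+1}-z_t\|^2\le\frac{416}\mu\Big(A\sum_j\sigma_j+\Big(1+\sum_j\frac1{\tau_j}\Big)\frac{F^2}\mu\Big).\tag{11}$$

**Proof** Fix window $j$, with step size $\eta$, and put $d_t=\|z_t-w_j\|^2$. By (8) and antisymmetry, $\Gamma(z_t,w_j)\ge s_t/2-A\sigma_j$. Since $w_j\in K_t$ throughout the window, Lemma 4 gives

$$d_{t+1}+\eta s_t+\tfrac12\|z_{t+1}-z_t\|^2\le e^{-2/\tau_j}d_t+\frac{b_j}{\tau_j},\qquad b_j:=\frac{4A\sigma_j}\mu+\frac{8F^2}{\mu^2\tau_j}.\tag{12}$$

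Let $E_j=\|z_{t_j+1}-w_j\|^2$. In the first round of the window, $d_t\le2E_{j-1}+4\sigma_j/\mu\le2E_{j-1}+b_j$. Iterating (12) and summing (12) give, respectively,

$$E_j\le\tfrac13E_{j-1}+2b_j,\qquad\sum_{t\in(t_{j-1},t_j]}\Big(\eta s_t+\tfrac12\|z_{t+1}-z_t\|^2\Big)\le2E_{j-1}+2b_j.$$

Take positive weights with $\gamma_{j+1}\le2\gamma_j$, and put $X=\sum_j\gamma_jE_{j-1}$. The first inequality yields $X\le\gamma_1D^2+\frac23X+4\sum_j\gamma_jb_j$. Consequently

$$\sum_j\gamma_j(2E_{j-1}+2b_j)\le6\gamma_1D^2+26\sum_j\gamma_jb_j.$$

Using $D\le4F/\mu$, the choice $\gamma_j=\mu\tau_j/2$ gives (10), and the choice $\gamma_j=1$ gives (11). ∎

## B Proof of Lemma 2

If $L=0$, the sum telescopes by (6). Assume $L>0$, so that $0<\alpha<1$.

**The weights:** Write $(1-\zeta)^\alpha=1-\sum_{k\ge1}c_k\zeta^k$. Then $c_k>0$, $c_1=\alpha$ and $\sum_kc_k=1$. The tails $\sum_{k>l}c_k$ have generating function $(1-\zeta)^{\alpha-1}$, so their partial sums are the coefficients of $(1-\zeta)^{\alpha-2}$. Thus

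$$\sum_{l=0}^{n-1}\sum_{k>l}c_k=\prod_{l=1}^{n-1}\Big(1+\frac{1-\alpha}l\Big)\le e\,n^{1-\alpha}.\tag{13}$$

Extend the sequence by $w_j=w_0$ for $j<0$ and for $j>n$. Define

$$q_{ij}=\sigma(w_i,w_j)-\frac\mu2\|w_j-w_i\|^2,\qquad S=\sum_{k\ge1}c_k\sum_{i\in\mathbb Z}q_{i,i+k}.$$

For each $k$, the inner sum has at most $2n$ nonzero terms, all uniformly bounded. The series therefore converges absolutely. We bound it from both sides.

**Lower bound on $S$:** For $i<j$, Lemma 3 gives $q_{ij}\ge0$ unless $1\le i\le n<j$. In that exceptional case $w_j=w_0$. Applying (7) with $w=u=w_0$, and then (9), we find

$$q_{ij}\ge-(A+1)\sigma(w_0,w_i)\ge-4A^2\sigma(w_0,w_n).$$

The total weight of the exceptional pairs is the left side of (13). Hence

$$S\ge\alpha\sum_{j=1}^nq_{j-1,j}-4eA^2n^{1-\alpha}\sigma(w_0,w_n).\tag{14}$$

**Upper bound on $S$:** Consider the finitely supported sequences $a_j=w_j-w_0$ and $b_j=M(w_j)-M(w_0)$. Define an operator on $\ell^2$ by $(\Lambda a)_i=\sum_kc_k(a_i-a_{i+k})$. Let $R$ and $J$ be its symmetric and antisymmetric parts. Then

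$$\langle b,Ra\rangle=\frac12\sum_kc_k\sum_i\langle b_{i+k}-b_i,\,a_{i+k}-a_i\rangle,$$

and the same formula holds for any pair of finitely supported sequences. Since $M$ is monotone and $L$-Lipschitz,

$$\langle b,Ra\rangle\ge0,\qquad\langle b,Rb\rangle\le L^2\langle a,Ra\rangle.\tag{15}$$

By (6), $\sigma(w_i,w_j)=\sigma(w_0,w_j)-\sigma(w_0,w_i)+\langle b_i,a_j-a_i\rangle$. The first two terms cancel when we set $j=i+k$ and sum over $i$. Therefore

$$-S=\mu\langle a,Ra\rangle+\langle b,\Lambda a\rangle\ge\mu\langle a,Ra\rangle-|\langle b,Ja\rangle|.\tag{16}$$

The operator $\Lambda$ is the Fourier multiplier $\lambda(\omega)=(1-e^{\mathrm i\omega})^\alpha$ on $[-\pi,\pi]$. Put

$$s=|\sin(\omega/2)|,\qquad\psi_0=\frac{\alpha\pi}2,\qquad\psi=\psi_0\Big(1-\frac{|\omega|}\pi\Big).$$

Then $|\lambda|=(2s)^\alpha$ and $|\arg\lambda|=\psi$. Our choice of $\alpha$ means exactly that $\tan\psi_0=\mu/L$.

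The multiplier of $R$ is $\rho=|\lambda|\cos\psi\ge0$. The multiplier of $J$ has modulus $\rho\gamma\mu/L$, where $\gamma=\tan\psi/\tan\psi_0\in[0,1]$. With integrals taken against $d\omega/2\pi$, Parseval's identity and (15) give

$$|\langle b,Ja\rangle|\le\mu\int\rho\gamma\frac{\|\hat b\|}L\|\hat a\|\le\frac\mu2\int\rho\Big(\frac{\|\hat b\|^2}{L^2}+\gamma\|\hat a\|^2\Big)\le\frac\mu2\int\rho(1+\gamma)\|\hat a\|^2.$$

By (16), $-S\ge\frac\mu2\int\rho(1-\gamma)\|\hat a\|^2$. Concavity of the sine, together with $|\lambda|\ge s$ and $|\omega|\ge2s$, yields

$$\rho(1-\gamma)=|\lambda|\frac{\sin(\psi_0-\psi)}{\sin\psi_0}\ge|\lambda|\frac{|\omega|}\pi\ge\frac{2s^2}\pi=\frac{|1-e^{\mathrm i\omega}|^2}{2\pi}.$$

A second use of Parseval's identity gives

$$-S\ge\frac1{2\pi}\sum_{j=1}^n\frac\mu2\|w_j-w_{j-1}\|^2.\tag{17}$$

Adding (14) and (17), and using $q_{j-1,j}\ge0$, we obtain

$$\frac\alpha{2\pi}\sum_{j=1}^n\sigma(w_{j-1},w_j)\le4eA^2n^{1-\alpha}\sigma(w_0,w_n).$$

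The lemma follows because $8\pi e<70$. ∎

## C Proof of Theorem 2

Split stage $k$ into $m$ windows of length $2^k$. Let $l\le\log_2T$ be the stage containing round $T$, and complete that stage with zero constraints. Let $W_k$ be the equilibrium on the feasible set at the start of stage $k$, so that $W_{l+1}$ is the equilibrium on $K_T$. Put $\Delta_k=\sigma(W_k,W_{k+1})$.

**Regret bound:** Applying Lemma 2 within each stage and substituting in (10) gives

$$\sum_ts_t\le104\Big(ABm^{1-\alpha}\sum_{k=0}^l2^k\Delta_k+\big(1+m(l+1)\big)\frac{F^2}\mu\Big).\tag{18}$$

We cancel the terms $\Delta_k$ against negative regret from the preceding stage. Let $u\in K_T$, and let window $j$ belong to a stage $k<l$. The two inequalities in (9) give

$$\sigma(w_{j-1},u)\ge\frac{\sigma(W_{k+1},u)}A\ge\frac{\Delta_{k+1}}{2A^2}.$$

By (8), every round of that stage satisfies $\operatorname{gap}_{K_T}(z_t)\le As_t-\Delta_{k+1}/(4A^2)$. In stage $l$, the gap is at most $As_t$. Hence

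$$\mathcal R(T)\le A\sum_ts_t-\frac m{8A^2}\sum_{k=1}^l2^k\Delta_k.$$

The choice of $m$ ensures that $104A^2Bm^{1-\alpha}\le m/(8A^2)$. Substituting (18) leaves

$$\mathcal R(T)\le\frac{m\Delta_0}{8A^2}+104A\big(1+m(l+1)\big)\frac{F^2}\mu.$$

The regret bound follows from (5).

**Violation bound:** For fixed constraints, only round 1 can be infeasible. For adversarial constraints, sum Lemma 4 over stage $k$ with a fixed $u\in K_T$, using $\Gamma\ge-FD$:

$$\frac12\sum_{t\in\text{stage }k}\|z_{t+1}-z_t\|^2\le D^2+\frac{4mFD}\mu+\frac{8mF^2}{\mu^2}\le\frac{40mF^2}{\mu^2}.$$

Let $T_k$ be the number of rounds of stage $k$ up to time $T$. Stage lengths double, so $\sum_k\sqrt{T_k}=O(\sqrt T)$. Applying (3) to each stage completes the proof. ∎

## D Proofs of Theorem 3 and Corollary 1

**Theorem 3:** Use $n=\lceil T/\tau\rceil\le2T^p$ windows of length $\tau\le2T^{1-p}$. By Lemma 2 and (5),

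$$\sum_j\sigma_j\le4Bn^{1-\alpha}F^2/\mu.$$

Since $p(1-\alpha)=2p-1\ge0$, each of $1$, $n^{1-\alpha}$ and $n/\tau$ is at most $2T^{2p-1}$. Also $A^2B=O((1+\kappa)^9)$.

By (8), $\operatorname{gap}_{K_t}(z_t)\le As_t$. Inequality (10) now gives

$$\mathcal R^{\rm dynamic}(T)\le104A\big(4AB\tau n^{1-\alpha}+\tau+n\big)\frac{F^2}\mu\le C\frac{F^2}\mu T^p.$$

Inequality (11) gives $\sum_t\|z_{t+1}-z_t\|^2\le C(F/\mu)^2T^{2p-1}$, and (3) turns this into the violation bound. ∎

**Corollary 1:** The regularized game satisfies Assumption 4 with $h=f$, and Assumption 2 with $F+\mu D$ in place of $F$. For large $T$ we have $\kappa=\log T/(44\log\log T)\ge1$. Hence $p\le1-\alpha/2\le1-1/(4\kappa)$, and $T^p\le T(\log T)^{-11}$.

Both bounds of Theorem 3 are therefore $O(\kappa^{10}T^p)=O(T/\log T)$. Removing the regularizer changes each gap by at most $\mu D^2/2$, which adds $O(T\log\log T/\log T)$ to the regret. ∎

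## E Proof of Theorem 5

We regard $\mathbb C^n$ as a real Euclidean space, with $\langle a,b\rangle=\operatorname{Re}\sum_k\bar a_kb_k$.

**Lemma 6** *For each $\theta\in(0,\pi/2)$ there is $c_\theta>0$ with the following property. For every $n$ there are $\xi_1,\dots,\xi_n\in\mathbb C^n$ of norm $1/2$ such that*

$$\langle e^{\mathrm i\theta}\xi_j,\ \xi_l-\xi_j\rangle\ge c_\theta n^{-\alpha}\qquad(j<l).$$

**Proof** Let $\omega_0=\theta/n$ and $b=\theta/((1-\alpha)(1-\cos\theta))$. Let $\nu$ be the measure with density $\omega^{-1-\alpha}e^{-\omega}$ on $(\omega_0,\infty)$ and an atom of mass $b\omega_0^{-\alpha}$ at $\omega_0$. Its total mass is at most $(b+1/\alpha)(n/\theta)^\alpha$.

For the functions $\zeta_j(\omega)=e^{\mathrm ij\omega}$ in $L^2(\nu)$,

$$\langle e^{\mathrm i\theta}\zeta_j,\zeta_{j+k}-\zeta_j\rangle=\int\chi(k\omega)\,d\nu,\qquad\chi(s)=\cos(s-\theta)-\cos\theta.$$

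On $[0,\theta]$, concavity gives $s(1-\cos\theta)/\theta\le\chi(s)\le s$. For $1\le k\le n$, the atom therefore contributes at least $k\omega_0^{1-\alpha}/(1-\alpha)$. This is at least what the density would contribute on $(0,\omega_0)$.

Recall that $\int_0^\infty(1-e^{-s\omega})\omega^{-1-\alpha}d\omega=I_\alpha s^\alpha$ for $\operatorname{Re}s>0$, with a constant $I_\alpha>0$. It follows that

$$\int\chi(k\omega)\,d\nu\ge\int_0^\infty\chi(k\omega)\,\omega^{-1-\alpha}e^{-\omega}\,d\omega=I_\alpha\operatorname{Re}\Big[e^{-\mathrm i\theta}\big(1-(1-\mathrm ik)^\alpha\big)\Big].$$

Let $H(\psi)=\sin(\alpha\psi)/(\sin\psi)^\alpha$. Because $\theta+\alpha\pi/2=\pi/2$, the real part above equals $H(\pi/2)-H(\arctan(1/k))$. On $(0,\pi/2]$ we have $(\log H)'=\alpha(\cot\alpha\psi-\cot\psi)>0$. The real part is thus at least $H(\pi/2)-H(\pi/4)>0$.

Rescale the $\zeta_j$ to norm $1/2$, which divides inner products by four times the mass of $\nu$. Finally, embed their complex span isometrically in $\mathbb C^n$. ∎

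**The game:** Let $n=\lceil T^p\rceil$, $\tau=\lceil T/n\rceil$ and $\ell=\sqrt{\mu^2+L^2}$, so that $\mu+\mathrm iL=\ell e^{\mathrm i\theta}$. Take $x=(x',x'')\in\mathbb C^n\times\mathbb R^\tau$, $y\in\mathbb C^n$, and

$$f(x,y)=\frac\mu2\|x\|^2+L\langle x',y\rangle-\frac\mu2\|y\|^2.$$

The total real dimension is $4n+\tau\le5T$. Put $w_j=((\xi_j,0),\mathrm i\xi_j)$. Linearizing the convex function $\Gamma(\cdot,w_j)$ at $w_j$ gives

$$\Gamma(z,w_j)\ge P_j(x')+Q_j(y),\tag{19}$$

where

$$P_j(x')=\ell\langle e^{\mathrm i\theta}\xi_j,x'-\xi_j\rangle,\qquad Q_j(y)=\ell\langle\mathrm ie^{\mathrm i\theta}\xi_j,y-\mathrm i\xi_j\rangle.$$

We have $P_j(\xi_l)=Q_j(\mathrm i\xi_l)$. This value is zero for $l=j$, and at least $\ell c_\theta n^{-\alpha}$ for $l>j$ by Lemma 6.

**The constraints:** Set $\rho=c'T^{p-1}$, where $c'=\min\{\ell c_\theta/4,\ 1/(2\mu),\ 1/2\}$. Since $n^{-\alpha}\ge T^{p-1}/2$ and $\tau\le2T^{1-p}$,

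$$2\rho\le\ell c_\theta n^{-\alpha},\qquad\mu\rho\tau\le1,\qquad\rho^2\tau\le\tfrac12.\tag{20}$$

Divide time into at most $n$ blocks of length $\tau$, the last possibly shorter. Draw independent uniform vectors $\epsilon_j\in\{\pm1\}^\tau$. In the $k$-th round $t$ of block $j$, reveal

$$g_t^1(x)=\rho-\epsilon_{j,k}\,x''_k-P_j(x'),\qquad g_t^2(y)=-Q_j(y).$$

Both functions are $(1+\mu+L)$-Lipschitz. Let $u_j=((\xi_j,\rho\epsilon_j),\mathrm i\xi_j)$, which lies in $\mathcal Z$ by (20). It satisfies the constraints of block $j$ with equality, and those of earlier blocks by the first inequality of (20). So $u_j\in K_t$ throughout block $j$, and in particular $K_T\ne\emptyset$.

**Regret plus violation:** We have $\Gamma(z,u_j)=\Gamma(z,w_j)-\frac\mu2\rho^2\tau$. By (19) and (20),

$$\operatorname{gap}_{K_t}(z_t)+2g_t(z_t)\ge\Gamma(z_t,u_j)+g_t^1(x_t)+g_t^2(y_t)\ge\frac\rho2-\epsilon_{j,k}\,x''_{t,k}.$$

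The sign $\epsilon_{j,k}$ is independent of $z_t$. Taking expectations and summing gives $\mathbb E[\mathcal R^{\rm dynamic}(T)+2\mathcal V(T)]\ge c'T^p/2$. Some fixed choice of the signs attains at least this value. ∎

**Sharpness of Lemma 2:** By (19), $w_j$ is the equilibrium on the convex hull of $w_j,\dots,w_n$. Linearizing $\phi$ gives $\sigma(w_j,w_{j+1})\ge2\ell c_\theta n^{-\alpha}$, while $\sigma(w_1,w_n)$ is bounded by (5). The sum in Lemma 2 can therefore have order $n^{1-\alpha}$.
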